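\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Network Topology and the Training Cost of Target Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Network filtering locates the targets of an external perturbation by removing network effects learned from unperturbed training data. We determine how many training samples any method needs for this task. The setting is a conditional Gaussian model on $p$ units, with a condition number bound $\kappa$ separated from one, a single perturbed observation, and up to $k$ targets sufficiently far above the noise. Results are worst-case over edge weights and target positions, and lower bounds apply once the rate exceeds a constant. On any known graph other than a matching, the answer is given, up to logarithmic factors, by a discounted volume of the balls of the graph. For an unknown graph of maximum degree $d\ge3$, we find it up to a constant factor, uniformly in $p$, $d$, $k$ and $\kappa$. For fixed $d$, its growth in $k$ turns from bounded to polynomial at $\kappa=(\sqrt{d-1}+1)^2/(\sqrt{d-1}-1)^2$. For fixed $d$ and $\kappa$, we also find the trade-off between sample size and number of mistakes. Finally, when $k$ is below roughly $\sqrt p$, energy-limited perturbation experiments made in advance save at most a logarithmic factor, whereas logarithmically many follow-up experiments remove the polynomial cost.
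\end{abstract}

\section{Introduction}

A target can be detected against a background only as accurately as the background is known. In this paper the background is the usual behavior of a network of interacting units, and it has to be learned from data. An external effect is applied to some of the units and spreads to the others, and we wish to recover, from one measurement of the disturbed system, the units at which it entered. A standard example is the search for the genes on which a drug acts directly.

Cosgrove {\it et al.}~\cite{cos} proposed to estimate the network by sparse regression and to subtract its effects from the test data, a procedure they called network filtering. Yang and Kolaczyk~\cite{yk} gave it a theoretical basis, and Griffin {\it et al.}~\cite{grif} extended it to multi-attribute data. Related questions are now studied for directed models under the name of root cause analysis~\cite{li,sj,guo}.

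The guarantee in~\cite{yk} requires the condition number of the covariance to be at most $(1+\sqrt{d/n})^2/(1-\sqrt{d/n})^2$, where $d$ is the maximum degree and $n$ the number of training samples. Its authors report good performance at a condition number of $219$, where this bound is $6.12$, and they ask for a theory that better reflects practice. They also raise two broader questions: how the topology of the network affects detection, and whether deliberate perturbations can make learning more efficient.

Here we answer these questions in the minimax sense. The governing phenomenon is that the effects of many targets can add up at one distant unit. A small error in an edge weight at that unit then creates or conceals a target. The size of this accumulation is decided by a competition between the decay of correlations, set by the condition number, and the growth of balls in the graph. As a result, detection may need polynomially many samples on a well-conditioned network of degree three, even when its graph is known.

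Section~II gives the model and the methods. Section~III treats an arbitrary graph, and then the three random topologies simulated in~\cite{yk}. Section~IV gives sharp rates under degree and eigenvalue constraints. Section~V concerns perturbation experiments, and Section~VI contains some discussion. All proofs are in the appendices.

\section{Network Filtering: Model and Methodology}

We use the model of~\cite{yk} with unit noise variance. Let $B$ be a symmetric $p\times p$ matrix with zero diagonal, whose non-zero entries lie on the edges of a graph $G$. Suppose that $\Omega=I-B$ is positive definite, and put $\Sigma=\Omega^{-1}$. We observe $n$ independent training vectors from $N(0,\Sigma)$ and one independent test vector
\[
\tilde Y\sim N(\mu,\Sigma),\qquad \mu=\Sigma\phi .
\]
The targets form the support $T$ of $\phi$. If $B$ were available, we could use the ideal filter $\Omega\tilde Y$, whose entries are $N(\phi_i,1)$.

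Fix $\kappa_0>1$. Throughout, $C$ and $c$ denote large and small positive constants that depend only on $\kappa_0$ and may change from line to line. We take $p\ge C$ and assume the following.
\begin{itemize}
\item[(A1)] $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)\le\kappa$, where $\kappa\ge\kappa_0$.
\item[(A2)] $|T|\le k$, where $2\le k\le p/2$, and $a\le|\phi_i|\le La$ for $i\in T$.
\item[(A3)] $G$ has maximum degree at most $d$, where $d\ge3$.
\end{itemize}
Procedures may use $d,\kappa,k,a$ and $L$. A procedure \emph{succeeds} if it returns $T$ with probability at least $3/4$ for every admissible pair $(B,\phi)$. Let $n^*(G)$ be the least $n$ at which some procedure succeeds when $G$ is given, and let $n^*(d)$ be the least such $n$ when only (A3) is known about $G$. Some upper bounds require
\begin{equation}\label{signal}
a^2\ge C\min(d,\kappa)\log p .
\end{equation}
When either $d$ or $\kappa$ is bounded, this is the order of signal that the ideal filter needs. We write
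\[
q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad D=d\kappa,\qquad t=C\sqrt{\frac{\log p}{n}},\qquad \|v\|_\Sigma^2=v'\Sigma v .
\]

We use three methods. Let $\hat\Sigma$ be the uncentered sample covariance, and let $\hat\Sigma_1,\hat\Sigma_2$ be those of the two halves of the training set.

\emph{The plain filter} is $\hat\phi=\hat\Omega\tilde Y$, as in~\cite{cos,yk}, with the following choice of $\hat\Omega$. For each $i$, minimize $\|\omega\|_1$ subject to $\|\hat\Sigma_1\omega-e_i\|_\infty\le2Dt$, as in~\cite{clime}. Stack the solutions as rows. Following~\cite{yuan}, let $\hat\Omega$ be a nearest symmetric matrix in the maximum absolute row sum norm.

\emph{The corrected filter} has a parameter $A$. It finds any solution $u$ of the convex constraints
\begin{equation}\label{feas}
\|u\|_1\le AD^2,\qquad u'\hat\Sigma_1u\le2A^2,\qquad \|\tilde Y-\hat\Sigma_1u\|_\infty\le3A/D^2,
\end{equation}
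and returns $\hat\phi=u+\hat\Omega(\tilde Y-\hat\Sigma_2u)$. This is a one-step correction of the kind introduced in~\cite{zz,vdg}. Both filters declare the units with $|\hat\phi_i|>a/2$ to be targets.

\emph{Subset search} minimizes $x'\hat\Sigma x-2x'\tilde Y$ over vectors with at most $k$ non-zero entries, each of magnitude at least $a/2$, and returns the support of a minimizer.

\section{Sample Size Required on a Given Network}

Let $V_r$ be the largest number of vertices in a ball of radius $r$ in $G$. Define the \emph{discounted volume}
\[
W=\max_{r\ge0}\ q^{2r}\min(k,V_r),
\]
which lies between $1$ and $k$. Up to logarithms, this is the only feature of a known graph that matters.

\begin{Theorem}\label{t1}
Let $G$ be any graph, and assume (A1)--(A3).
\begin{itemize}
\item[(i)] If $G$ has a vertex of degree at least two and $\kappa L^2W\ge C$, then $n^*(G)\ge c\,\kappa L^2W$.
\item[(ii)] Under (\ref{signal}), $n^*(G)\le C\kappa L^2W\log^2k\,\log p$.
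\item[(iii)] Under (\ref{signal}), a procedure that knows about $G$ only $d$ and a bound $\bar W\ge W$ succeeds once
\[
n\ge CL^2\min\{\kappa k,\ D^{10}\bar W\log^2k\}\log p .
\]
\end{itemize}
\end{Theorem}

\noindent{\em Remark 1:} The constants do not depend on $G$, so parts (i) and (ii) cover graphs with hubs of any size. The lower bound holds for every $a>0$, and would hold even if $\mu$ were revealed exactly. The competing hypotheses in its proof have the same $\mu$ and differ in one edge weight and one target.

\noindent{\em Remark 2:} Since $W\le k$, topology has little effect on the required sample size when there are few targets. The simulations in~\cite{yk} use one target. They could not, therefore, display the differences described next.

\subsection{Three random topologies}

The geometric graph of~\cite{yk} places $p$ uniform points in the unit square and joins two points at distance $x$ with probability $(2\pi)^{-1/2}e^{-px^2/2}$. We take the Erd\H{o}s--R\'enyi (ER) graph with fixed mean degree $\bar d>1$. We take the Barab\'asi--Albert (BA) graph in the form of~\cite{br}, with a fixed number, at least two, of edges per new vertex.

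\begin{corollary}\label{cor}
Fix $\kappa>1$, $L\ge1$ and $\beta\in(0,1)$. Let $k=\lfloor p^\beta\rfloor$ and $a^2\ge C\kappa\log p$. With probability tending to one over $G$, we have $1+n^*(G)=k^{\alpha+o(1)}$, where
\[
\alpha_{\rm geometric}=0,\qquad
\alpha_{\rm ER}=\Big(1-\frac{2\log(1/q)}{\log\bar d}\Big)_+,\qquad
\alpha_{\rm BA}=1 .
\]
The same exponents are attained without knowledge of the realized graph.
\end{corollary}

Thus no fixed condition number makes the geometric network polynomially expensive, and every condition number above one makes the BA network so. For the ER network with $\bar d=4$, the change occurs at $\kappa=9$.

\section{Sample Size under Degree and Eigenvalue Constraints}

When the graph is unknown and only its degree is bounded, we can remove the logarithmic gaps. Define
\[
\theta=\frac12-\frac{\log(1/q)}{\log(d-1)},\qquad
M(x)=\frac{x^\theta-1}{\theta},\qquad
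\Lambda=\kappa L^2M(k)^2,
\]
with $M(x)=\log x$ when $\theta=0$.

\begin{Theorem}\label{t2}
Assume (A1)--(A3). Under (\ref{signal}), $n^*(d)\le C\Lambda\log p$. If $\Lambda\ge C$, then for every $a>0$ we have $n^*(d)\ge c\Lambda\log p$.
\end{Theorem}

\noindent{\em Remark 3:} The exponent $\theta$ vanishes at
\[
\kappa_c(d)=\left(\frac{1+1/\sqrt{d-1}}{1-1/\sqrt{d-1}}\right)^2 .
\]
For fixed $d$, $\kappa$ and $L$, and large $k$, Theorem~\ref{t2} therefore gives
\[
n^*(d)\ \begin{cases}
=O(\log p), & \kappa<\kappa_c(d),\\
\asymp\log^2k\,\log p, & \kappa=\kappa_c(d),\\
\asymp k^{2\theta}\log p, & \kappa>\kappa_c(d).
\end{cases}
\]
For example, $\kappa_c(3)\approx34$, $\kappa_c(5)=9$ and $\kappa_c(10)=4$. The critical value has the same form as the eigenvalue bound of~\cite{yk}, with $1/(d-1)$ in place of $d/n$. Beyond it, detection remains possible at the stated price.

\noindent{\em Remark 4:} In discriminant analysis, $\phi=\Omega\mu$ is Fisher's direction, and it can be estimated directly~\cite{cl} or through an estimate of a sparse $\Omega$~\cite{fjy}. The closest result we know is that of Kolar and Liu~\cite{kl}. With many observations in each class, they recover the support from order $k\log p$ samples under eigenvalue and signal conditions, and they also study an exhaustive search. Their bounds do not use the graph. The results of~\cite{li,sj,guo} concern identifiability, consistency and error control in directed models. We are not aware of published bounds that show the transition above or the role of volume growth.

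On the analytic side, our upper bounds use the Chebyshev argument of Demko, Moss and Smith~\cite{dms}. It is also known that inverses of sparse matrices can have unbounded row sums on graphs of exponential growth~\cite{tes}. Our lower bounds rest on a construction showing that the Chebyshev bound is attained, including its factor $\sqrt\kappa$, on every rooted tree.

\subsection{Accuracy of the methods}

The upper bound in Theorem~\ref{t2} combines two results. For a set $U$ of units, let
\[
\Gamma(U)=\mu_U'\Sigma_{UU}^{-1}\mu_U=\max\{(v'\mu)^2:\ \mathrm{supp}(v)\subseteq U,\ \|v\|_\Sigma=1\}.
\]

\begin{proposition}\label{p1}
Assume (A1) and (A3). Suppose that $A^2\ge6D^5\log p$, that $A^2\ge\Gamma(U)$ whenever $|U|\le\lceil16D^5\rceil$, and that $n\ge CD^{10}\log p$. With probability at least $1-C/p$, the corrected filter satisfies $\|\hat\phi-\Omega\tilde Y\|_\infty\le CAt$.
\end{proposition}

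\begin{proposition}\label{p2}
Assume (A1)--(A3) and (\ref{signal}). If $n\ge C\kappa kL^2\log p$, subset search returns $T$ with probability at least $1-C/p$.
\end{proposition}

When $\Lambda\ge D^{10}$, the corrected filter alone attains the rate of Theorem~\ref{t2}. It does so by convex programming, and it needs only $a^2\ge C\log p$.

\subsection{Allowing mistakes}

Exact recovery could in principle be spoiled by a single unit. Let $n_m^*(d)$ be defined like $n^*(d)$, but with the requirement that fewer than $m$ units be misclassified.

\begin{Theorem}\label{t3}
Assume (A1)--(A3), and let $1\le m\le(k+2)/4$. If $a^2\ge C\log p$, the plain filter makes fewer than $m$ mistakes with probability at least $1-C/p$ once
\[
n\ge CD^6L^2M(k/m)^2\log p .
\]
Conversely, if $p\ge Cm$ and $\kappa L^2M(k/m)^2\ge C$, then
\[
n_m^*(d)\ge c\,\kappa L^2M(k/m)^2\log(p/m).
\]
\end{Theorem}

\noindent{\em Remark 5:} Fix $d$, $\kappa>\kappa_c(d)$, $L$ and $\beta<1$, and let $k\le p^\beta$. For $n$ between a large multiple of $\log p$ and a small multiple of $k^{2\theta}\log p$, the smallest achievable number of mistakes is of order $k(\log p/n)^{1/(2\theta)}$. The plain filter attains this order throughout the range.

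\section{Perturbation Experiments}

An \emph{experiment} applies an input $\psi$ of our choice and returns a fresh observation from $N(\Sigma\psi,\Sigma)$. We impose $\|\psi\|_2\le3La\sqrt k$, so that an experiment may be somewhat stronger than the perturbation being sought. An \emph{advance} experiment may depend on earlier experiments, but not on $\tilde Y$. A \emph{follow-up} experiment may depend on $\tilde Y$ as well.

\begin{Theorem}\label{t4}
Assume (A1)--(A3), with $G$ unknown.
\begin{itemize}
\item[(i)] Suppose that $a\ge1$, $p\ge\kappa k^2L^2a^2$ and $\Lambda\ge C$. Any successful procedure whose training set consists of $n$ advance experiments has $n\ge c\Lambda$.
\item[(ii)] Let $N\ge0$ and $a^2\ge C\log((N+1)p)$. With $N$ follow-up experiments and
\[
n\ge CD^7(kL^2)^{1/(N+1)}\log p
\]
unperturbed samples, $T$ can be recovered in polynomial time with probability at least $1-C/p$.
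\end{itemize}
\end{Theorem}

\noindent{\em Remark 6:} Fix $d$, $L$ and $\kappa>\kappa_c(d)$. Let $a^2$ be a large multiple of $\log p$, and let $k=\lfloor p^\beta\rfloor$ with $0<\beta<1/2$. Advance experiments, however adaptively chosen, must then number at least a multiple of $p^{2\theta\beta}$. With $N=\lceil\log(kL^2)\rceil$ follow-up experiments, $O(\log p)$ observations suffice in total.

\noindent{\em Remark 7:} The procedure in (ii) applies the current estimate of $\phi$ to the system and filters the difference between the response and $\tilde Y$. This is iterative refinement, with the network itself computing the residual. Comparing thresholded iterates with an oracle is a familiar device in sparse regression~\cite{nd}. A benefit of adaptive measurements for variable selection, with no unknown network, is shown in~\cite{cltz}.

\section{Discussion}

The training cost of target detection depends on how strongly a network can concentrate the effects of several targets. In the worst case over weights and targets, the discounted volume measures this on every graph. For bounded degree it leads to an exact critical condition number, and the cost above that value can be avoided by experimenting after the test data have been seen.

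These results have limits. They concern worst-case weights and target sets, and widely scattered targets may be much easier; Proposition~\ref{p1} gives a bound for each individual instance. We have made no effort to optimize constants or powers of $D$. When $\Lambda<D^{10}$ and $D$ is large, the uniform rate of Theorem~\ref{t2} relies on subset search, which is not a polynomial-time method. Finally, we do not know whether the number of follow-up experiments in Theorem~\ref{t4} is optimal.

\appendices

\section{Propagation of Effects}

Since $\Omega$ has unit diagonal, the eigenvalues of $\Omega$ and $\Sigma$ lie in $[1/\kappa,\kappa]$. Also $|\Omega_{ij}|\le1$ and $\|\Omega\|\le\min(\kappa,d+1)$.

Put $b=d-1$ and $\nu=1/2-\theta>0$, so that $q=b^{-\nu}$ and $2^\nu\le1/q\le C$. We have $\nu\log d\le2\log(1/q)$ and $\nu\log\kappa\le2\log_2\kappa/(\sqrt\kappa-1)$. If $\theta<1/4$, then $b\le q^{-4}$ and $q\le2^{-1/4}$. Hence
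\begin{equation}\label{free}
D^\nu\le C\ \text{ always},\qquad D\le C\ \text{ if }\theta<1/4 .
\end{equation}
From $M(x)=\int_1^xy^{\theta-1}dy$ and $M(4x)=M(x)+x^\theta M(4)$, we obtain for $x\ge2$
\begin{equation}\label{Mfacts}
M(x)\ge c\max(1,x^\theta),\qquad M(4x)\le CM(x).
\end{equation}
We write $w_j^*$ for the $j$-th largest absolute entry of a vector $w$.

\begin{lemma}\label{l1}
Assume (A1)--(A3).
\begin{itemize}
\item[(a)] If $U$ lies in a ball of radius one, then $\Gamma(U)\le C\kappa L^2a^2W\log^2k$.
\item[(b)] If $|U|\le ms$, where $s\ge1$ and $1\le m\le k/2$, then $\Gamma(U)\le C\kappa L^2a^2s^{2\nu}mM(k/m)^2$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Let $v$ be supported on $U$ with $\|v\|_\Sigma=1$, and put $w=\Sigma v$. Then $\|w\|_2\le\sqrt\kappa$ and $|v'\mu|=|w'\phi|\le La\sum_{j\le k}w_j^*$.

For each $r\ge0$, a rescaled Chebyshev polynomial $Q$ of degree $r$ has $Q(0)=1$ and $|Q|\le2q^r$ on the spectrum of $\Omega$. The vector $w-Q(\Omega)w$ is a polynomial of degree less than $r$ in $\Omega$ applied to $v$. It therefore vanishes at distance $r$ or more from $U$, and the entries of $w$ at those vertices have norm at most $2\sqrt\kappa q^r$. Consequently,
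\begin{equation}\label{decay}
w_j^*\le q^r\sqrt{8\kappa/j}\quad\text{if at most $j/2$ vertices are at distance less than $r$ from $U$.}
\end{equation}

(a) At most $V_r$ vertices are at distance less than $r$ from $U$, and none are when $r=0$. Given $j\le k$, take the least $r\ge0$ with $V_{r+1}>j/2$. If there is no such $r$, then (\ref{decay}) gives $w_j^*=0$. Otherwise (\ref{decay}) applies and $W\ge q^{2r+2}j/2$, so $w_j^*\le4\sqrt{\kappa W}/(qj)$. Now sum over $j\le k$.

(b) At most $2msb^r$ vertices are at distance less than $r$ from $U$. Taking $r=\max\{0,\lfloor\log_b(j/(4ms))\rfloor\}$ in (\ref{decay}) gives $w_j^*\le C\sqrt\kappa(ms)^\nu j^{\theta-1}$. The terms with $m<j\le k$ thus sum to at most $C\sqrt{\kappa m}\,s^\nu M(k/m)$. The first $m$ terms sum to at most $\sqrt{\kappa m}$, which is absorbed by (\ref{Mfacts}).
\end{IEEEproof}

We turn to the converse. Put $\rho=(\kappa-1)/(\kappa+1)$ and $\tau=\sqrt{1-\rho^2}$. Then $\rho/(1+\tau)=q$ and $1/\tau\ge\sqrt\kappa/2$. Any $B$ with $\|B\|\le\rho$ satisfies (A1).

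\begin{lemma}\label{l2}
Consider a tree with root $o$ and $K\ge1$ other vertices. Let $|v|$ be the depth of $v$, and let $K_v$ be the number of vertices in the subtree rooted at $v$. There is a matrix $B\ge0$ on this tree such that $w_v=\Sigma_{ov}/\sqrt{\Sigma_{oo}}$ satisfies
\begin{equation}\label{wlow}
w_v\ge\frac{q^{|v|}}{2\sqrt K}\max\Big\{\frac1\tau,\ \sqrt{K_v}\Big\},\qquad v\ne o .
\end{equation}
Moreover, if a new vertex is joined to $o$ with any weight $\delta\ge0$ such that $\delta^2\Sigma_{oo}\le\rho^2/2$, the enlarged matrix has norm at most $\rho$.
\end{lemma}

\begin{IEEEproof}
We assign a conductance $g_v$ to the edge from $v$ to its parent $v^-$. Working upward from the leaves, set
\[
z_v=\sum_{u:\,u^-=v}y_u,\qquad g_v=\frac{1+z_v}{\tau},\qquad
y_v=g_v\Big(1-\frac{\rho^2g_v}{g_v+z_v}\Big).
\]
For fixed $z$, the function $g\mapsto g(1-\rho^2g/(g+z))=\tau^2g+\rho^2gz/(g+z)$ equals $z$ at $g=z/\tau$. For $g>z/\tau$, its derivative $\tau^2+\rho^2z^2/(g+z)^2$ lies in $[\tau^2,2\tau^2]$. Hence $z_v+\tau\le y_v\le z_v+2\tau$, and by induction $\tau K_v\le y_v\le2\tau K_v$. It follows that
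\begin{equation}\label{cond}
g_v\ge\max(1/\tau,K_v),\qquad 0<z_o\le2\tau K .
\end{equation}

Attach a new vertex $*$ to $o$ with conductance $z_o$. Let $g_{uv}$ be the conductance of the edge $\{u,v\}$, and let $\pi_v=\sum_ug_{uv}$. The matrix $\bar B_{uv}=\rho g_{uv}/\sqrt{\pi_u\pi_v}$ is symmetric and similar to $\rho$ times a stochastic matrix, so its norm is $\rho$. Decreasing non-negative entries cannot increase the norm. Let $B$ be the restriction of $\bar B$ to the original tree.

Define $f_o=1$, $f_*=0$ and $f_v=f_{v^-}\,\rho g_v/(g_v+z_v)$. Since $z_v\le\tau g_v$, we have $f_v\ge q^{|v|}$. For the vector $h_v=\sqrt{\pi_v}f_v$ on the original tree,
\[
\sqrt{\pi_v}\,(\Omega h)_v=\sum_ug_{uv}(f_v-\rho f_u).
\]
A child $u$ contributes $y_uf_v$ to this sum. For $v\ne o$, the sum is therefore $z_vf_v+g_v(f_v-\rho f_{v^-})=0$. At the root it is $2z_o$. Thus $\Sigma e_o=\sqrt{\pi_o}\,h/(2z_o)$, which gives
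\[
\Sigma_{oo}=\frac{\pi_o}{2z_o},\qquad w_v=\frac{\sqrt{\pi_v}f_v}{\sqrt{2z_o}} .
\]
Now (\ref{wlow}) follows from (\ref{cond}) and $\pi_v\ge g_v$. The last assertion follows from $\bar B_{o*}^2\Sigma_{oo}=\rho^2/2$.
\end{IEEEproof}

Place such a tree among isolated vertices. Let $\phi$ equal $La$ on its non-root vertices and zero elsewhere. Define the \emph{gain} of the tree to be $\gamma=L^2(\sum_{v\ne o}w_v)^2$.

\begin{lemma}\label{l3}
Suppose that $\gamma\ge2/\rho^2$, and let $j$ be isolated. Adding an edge $\{o,j\}$ of suitable weight gives a precision matrix $\Omega_j$ with $\|I-\Omega_j\|\le\rho$ and
\[
\Omega_j^{-1}(\phi-ae_j)=\Sigma\phi .
\]
The non-zero eigenvalues of $F=\Sigma^{1/2}(\Omega-\Omega_j)\Sigma^{1/2}$ are $\pm\gamma^{-1/2}$. Both Kullback--Leibler divergences between $N(0,\Sigma)$ and $N(0,\Omega_j^{-1})$ are at most $2/\gamma$.
\end{lemma}

\begin{IEEEproof}
Let $\mu=\Sigma\phi$, so that $\mu_j=0$ and $\mu_o^2=a^2\gamma\Sigma_{oo}$. Take the weight $\delta=a/\mu_o$. Then $\delta^2\Sigma_{oo}=1/\gamma$, so Lemma~\ref{l2} bounds the norm. Also $\Omega_j\mu=\phi-\delta\mu_oe_j=\phi-ae_j$.

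With $\epsilon=\gamma^{-1/2}$, we have $F=\epsilon(xe_j'+e_jx')$, where $x=\Sigma^{1/2}e_o/\sqrt{\Sigma_{oo}}$ is a unit vector orthogonal to $e_j$. The two divergences are $-\frac12\log(1-\epsilon^2)$ and $\epsilon^2/(1-\epsilon^2)+\frac12\log(1-\epsilon^2)$. Each is at most $2\epsilon^2$, because $\epsilon^2\le1/2$.
\end{IEEEproof}

\begin{lemma}\label{l4}
For every integer $k\ge2$, there is a tree with at most $k$ vertices, each having at most $d-1$ children, whose gain is at least $c\,\kappa L^2M(k)^2$.
\end{lemma}

\begin{IEEEproof}
Put $K=k-1$, and take the root and the first $K$ further vertices of the infinite $b$-ary tree in breadth-first order. The depth is at most $1+\log_bK$, so (\ref{wlow}) gives $\sum w_v\ge q\sqrt\kappa K^\theta/4$. This suffices if $\theta\ge1/4$, since then $M(k)\le4k^\theta$.

If $\theta<1/4$, then $b$ and $\kappa$ are bounded by (\ref{free}), and the same tree suffices when $K<b$. When $K\ge b$, use instead the complete $b$-ary tree of the largest depth $R\ge1$ that has at most $k$ vertices. It has at most $2b^R$ non-root vertices, and $K_v\ge b^{R-|v|}$. Hence $\sum w_v\ge2^{-3/2}\sum_{r=1}^Rb^{\theta r}$. On the other hand $k\le b^{R+2}$, and so
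\[
M(k)\le M(b)\sum_{r=0}^{R+1}b^{\theta r}\le C\sum_{r=1}^Rb^{\theta r}.
\]
\end{IEEEproof}

\section{Proofs of Propositions 1 and 2}

We use three standard Gaussian bounds~\cite{ver,lm}.
\begin{itemize}
\item[(G1)] For fixed $x,y$ and $n\ge C\log p$, we have $|x'(\hat\Sigma_l-\Sigma)y|\le t\|x\|_\Sigma\|y\|_\Sigma$ with probability at least $1-p^{-4}$, for $l=1,2$. This fixes the constant in $t$.
\item[(G2)] For fixed $U$ and $n\ge|U|+x$, we have $\|\Sigma_{UU}^{-1/2}\hat\Sigma_{UU}\Sigma_{UU}^{-1/2}-I\|\le C\sqrt{(|U|+x)/n}$ with probability at least $1-2e^{-x}$.
\item[(G3)] $\chi_j^2\le2j+3x$ with probability at least $1-e^{-x}$.
\end{itemize}
Below, `with high probability' means with probability at least $1-C/p$. Put $\varepsilon=\tilde Y-\mu$. With high probability,
\begin{equation}\label{good}
\max_{i,j,l}|(\hat\Sigma_l-\Sigma)_{ij}|\le\kappa t,\qquad
\|\varepsilon\|_\infty\le\sqrt{6\kappa\log p},\qquad
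\|\Omega\varepsilon\|_\infty\le\sqrt{6\log p}.
\end{equation}

We first recall the analysis of $\hat\Omega$. The $i$-th column $\omega_i$ of $\Omega$ has $\|\omega_i\|_1\le2d$, so it is feasible for the $i$-th program under the first bound in (\ref{good}). The error $z$ of the minimizer then satisfies $\|z\|_1^2\le8d\|z\|_2^2$ and $\|\Sigma z\|_\infty\le4Dt$. Hence $\|z\|_1^2\le8D\,z'\Sigma z\le32D^2t\|z\|_1$. Symmetrization at most doubles the error. Thus $\Delta=\hat\Omega-\Omega$ is symmetric and
\begin{equation}\label{pilot}
\|\Delta\|\le\max_i\sum_j|\Delta_{ij}|\le\eta:=64D^2t .
\end{equation}

\subsection{Proof of Proposition 1}

Put $\lambda=A/D^2$ and $s=\lceil16D^5\rceil$. Let $u^\circ$ minimize $\frac12\|u\|_\Sigma^2-u'\mu+\lambda\|u\|_1$. The optimality conditions give
\[
\|\mu-\Sigma u^\circ\|_\infty\le\lambda,\qquad \|u^\circ\|_\Sigma^2+\lambda\|u^\circ\|_1=\mu'u^\circ .
\]
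Split $u^\circ$ into blocks $u_1,u_2,\ldots$ of $s$ coordinates each, in decreasing order of magnitude. Then $\sum_{l\ge2}\|u_l\|_\Sigma\le\sqrt{\kappa/s}\,\|u^\circ\|_1$. By the hypothesis on $\Gamma$,
\[
\mu'u^\circ\le A\sum_l\|u_l\|_\Sigma
\le A\|u^\circ\|_\Sigma+2A\sqrt{\kappa/s}\,\|u^\circ\|_1
\le A\|u^\circ\|_\Sigma+\tfrac\lambda2\|u^\circ\|_1 .
\]
It follows that $\|u^\circ\|_\Sigma\le A$ and $\|u^\circ\|_1\le AD^2/2$.

Our assumption on $n$ gives $t\le D^{-5}$. On the event (\ref{good}), we have $\|\varepsilon\|_\infty\le\lambda$, and every $u$ with $\|u\|_1\le AD^2$ satisfies
\[
\|(\hat\Sigma_l-\Sigma)u\|_\infty\le\lambda,\qquad |u'(\hat\Sigma_1-\Sigma)u|\le A^2 .
\]
So $u^\circ$ solves (\ref{feas}). Moreover, any solution $u$ has $\|u\|_\Sigma^2\le3A^2$ and $\|\tilde Y-\hat\Sigma_2u\|_\infty\le5\lambda$. Now
\[
\hat\phi-\Omega\tilde Y=\Delta(\tilde Y-\hat\Sigma_2u)-\Omega(\hat\Sigma_2-\Sigma)u .
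\]
By (\ref{pilot}), the entries of the first term are at most $320At$. For the second, note that $u$ is independent of $\hat\Sigma_2$ and that $\|\omega_i\|_\Sigma=1$. By (G1), its entries are at most $\sqrt3At$ with high probability. \hfill$\blacksquare$

\subsection{Proof of Proposition 2}

By (G2) and a union bound, with high probability $\frac12\|z\|_\Sigma^2\le z'\hat\Sigma z\le2\|z\|_\Sigma^2$ for all $z$ with at most $2k$ non-zero entries. Let $x^\circ$ equal $\hat\Sigma_{TT}^{-1}\tilde Y_T$ on $T$ and zero elsewhere.

\emph{Step 1: $x^\circ$ is feasible.} We may suppose that $T$ is not empty. Put
\[
\Xi=\Sigma_{TT}^{-1/2}\hat\Sigma_{TT}\Sigma_{TT}^{-1/2},\qquad y=\Sigma_{TT}^{1/2}\phi_T,\qquad g_i=\Sigma_{TT}^{-1/2}e_i .
\]
Then $x_i^\circ=g_i'\Xi^{-1}(y+\zeta)$, where $\zeta$ is standard normal and independent of $\Xi$. Also $g_i'y=\phi_i$, $\|g_i\|_2^2\le\Omega_{ii}=1$ and $\|y\|_2^2\le\kappa kL^2a^2$. With high probability,
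\[
\|\Xi^{-1}-I\|\le\sigma:=C\sqrt{(|T|+\log p)/n},\qquad \max_i|g_i'\Xi^{-1}\zeta|\le C\sqrt{\log p}.
\]
Write $\Xi^{-1}y=(1+\sigma')y+y^\perp$ with $y^\perp$ orthogonal to $y$. Then $|\sigma'|\le\sigma$ and $\|y^\perp\|_2\le\sigma\|y\|_2$. The law of $\Xi$ is orthogonally invariant, so the direction of $y^\perp$ is uniform among those orthogonal to $y$. Hence, with high probability, for all $i\in T$,
\[
|g_i'y^\perp|\le\sigma\|y\|_2\min\{1,C\sqrt{\log p/|T|}\}\le C\|y\|_2\sqrt{\log p/n}.
\]
Altogether,
\[
\|x^\circ-\phi\|_\infty\le C\sqrt{\log p}+\sigma La+CLa\sqrt{\kappa k\log p/n}\le a/2 .
\]

\emph{Step 2: the residual is small.} Put $\xi=\tilde Y-\hat\Sigma x^\circ$, which vanishes on $T$. Let $X$ be the $n\times p$ training matrix. If $(\Sigma v)_T=0$, then $v'\tilde Y$ and $Xv$ are centered and independent of $(\tilde Y_T,X_T)$. Conditionally on the latter pair,
\[
v'\xi=v'\tilde Y-n^{-1}(Xv)'Xx^\circ\sim N(0,\varsigma^2\|v\|_\Sigma^2),\qquad
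\varsigma^2=1+(x^\circ)'\hat\Sigma x^\circ/n .
\]
For $J$ disjoint from $T$, the vectors $v$ of this kind supported on $T\cup J$ form a space of dimension $|J|$. The supremum of $(v'\xi)^2/\|v\|_\Sigma^2$ over that space is distributed as $\varsigma^2\chi^2_{|J|}$.

Any $z$ supported on $T\cup J$ differs from its $\Sigma$-orthogonal projection on that space by a vector supported on $T$, where $\xi$ vanishes. So (G3) and a union bound show that, with high probability, for all such $J$ and $z$,
\[
z'\xi\le C\varsigma\sqrt{|J|\log p}\ \|z\|_\Sigma .
\]

\emph{Step 3: conclusion.} Let $\hat x$ be a minimizer, put $z=\hat x-x^\circ$, and let $h$ be the number of misclassified units. Optimality gives $z'\hat\Sigma z\le2z'\xi$, whence $\|z\|_\Sigma^2\le C\varsigma^2h\log p$. Feasibility of both vectors gives $\|z\|_2^2\ge ha^2/4$. Since $\varsigma^2\le1+8\|\Sigma\|kL^2a^2/n$ and $\|\Omega\|\|\Sigma\|\le\kappa$,
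\[
ha^2/4\le\|\Omega\|\,\|z\|_\Sigma^2\le Ch\big(\|\Omega\|+\kappa kL^2a^2/n\big)\log p .
\]
Under our assumptions on $a$ and $n$, this forces $h=0$. \hfill$\blacksquare$

\section{Proofs of Theorem 1 and Corollary 1}

\subsection{Proof of Theorem 1}

(i) We find in $G$ a tree of gain $\gamma\ge c\,\kappa L^2W$, with at most $k-1$ non-root vertices, whose root has a further neighbor $j$ outside the tree. If $W<4$, a path on three vertices provides one, by (\ref{wlow}).

Otherwise, let $r$ attain the maximum in $W$, and put $K_0=\min(k,V_r)\ge4$. Take a breadth-first tree on $K_0$ vertices of a largest ball of radius $r$. If its root has at least two children, delete the smallest of their subtrees and let $j$ be the top vertex of that subtree. If the root has one child, let $j$ be the old root and make the child the new root. In either case, at least $K_0/4$ non-root vertices remain, all at depth at most $r$. By (\ref{wlow}), $\gamma\ge\kappa L^2q^{2r}K_0/64=\kappa L^2W/64$.

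Give all other edges of $G$ weight zero. The pairs $(\Omega,\phi)$ and $(\Omega_j,\phi-ae_j)$ of Lemma~\ref{l3} are admissible and have different target sets. Their test means agree, so the divergence between the laws of the data is at most $2(n+1)/\gamma$. Success requires total variation distance at least $1/2$. By Pinsker's inequality, $n+1\ge\gamma/4$.

(ii) Let $d_{\max}$ be the maximum degree of $G$. If $d_{\max}\ge k$, then $W\ge q^2k$ and Proposition~\ref{p2} applies. Otherwise $W\ge q^2d_{\max}$, so we may assume that $n\ge C(d_{\max}+\log p)$.

Regress each unit $i$ on its set $U$ of neighbors by least squares, and let $\hat\phi_i$ be the resulting residual of the test vector. Given $X_U$ and $\tilde Y$, the difference $\hat\phi_i-(\Omega\tilde Y)_i$ is centered normal with variance $\tilde Y_U'\hat\Sigma_{UU}^{-1}\tilde Y_U/n$. By (G2) and (G3), with high probability these variances are all at most $C(\Gamma(U)+d_{\max}+\log p)/n$. Lemma~\ref{l1}(a) and (\ref{good}) then give $\|\hat\phi-\phi\|_\infty<a/2$ with high probability, at the stated sample size.

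(iii) The first term of the minimum comes from Proposition~\ref{p2}. For the second, if $|U|\le\lceil16D^5\rceil$, then
\[
\Gamma(U)\le\kappa|U|\,\|\mu\|_\infty^2\le\kappa^2|U|\max_i\Gamma(\{i\})\le CD^8L^2a^2\bar W\log^2k .
\]
Take this last quantity as $A^2$, and apply Proposition~\ref{p1} and (\ref{good}). \hfill$\blacksquare$

\subsection{Proof of Corollary 1}

All statements here hold with probability tending to one. By Theorem~\ref{t1}, it is enough to show that $W=k^{\alpha+o(1)}$, and that the maximum degree is $O(\log p)$ in the first two models.

In the geometric graph, a union bound shows that no edge is longer than $\sqrt{6\log p/p}$. Each cell of a grid with about this side length contains $O(\log p)$ points. Hence $V_r=O((r+1)^2\log p)$ and $W=O(\log p)$.

In the ER graph, $V_r=O((r+1)^3\bar d^{\,r}\log p)$ uniformly in $r$~\cite{chl}. This bounds the degree, and gives $W\le k^{\alpha+o(1)}$ on treating radii below and above $r_1=\lceil\log_{\bar d}k\rceil$ separately. The giant component has order $p$ vertices, and typical distances in it are $(1+o(1))\log_{\bar d}p$~\cite{vdh}. So $V_{r_0}$ is of order $p$ for some $r_0=(1+o(1))\log_{\bar d}p$. Since $V_{r_0}\le V_{r_1}V_{r_0-r_1}$, we get $V_{r_1}\ge k^{1-o(1)}$. Using $r=r_1$ or $r=0$ in the definition of $W$ yields $W\ge k^{\alpha-o(1)}$.

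The BA graph is connected, with diameter $(1+o(1))\log p/\log\log p$~\cite{br}. Taking $r$ to be the diameter gives $W\ge k^{1-o(1)}$. \hfill$\blacksquare$

\section{Proofs of Theorems 2 and 3}

\subsection{Lower bounds}

The lower bound of Theorem~\ref{t2} is the case $m=1$ of that of Theorem~\ref{t3}. Put $m'=2m-1$ and $k'=\lfloor k/m'\rfloor\ge2$. Form $m'$ disjoint blocks. Each contains a tree from Lemma~\ref{l4} with at most $k'$ vertices, and $J=\lfloor p/(2m')\rfloor$ isolated vertices. Since $k/m\le4k'$, (\ref{Mfacts}) shows that the gain satisfies $\gamma\ge c\,\kappa L^2M(k/m)^2$.

Independently in each block, choose an isolated vertex $j$ uniformly and use the pair $(\Omega_j,\phi-ae_j)$ of Lemma~\ref{l3}. The resulting model satisfies (A1)--(A3).

The mutual information between the data and the choice in a given block is at most $2(n+1)/\gamma$. By Fano's inequality, all the units of that block are classified correctly with probability at most
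\[
\frac{2(n+1)/\gamma+\log2}{\log J}.
\]
This is at most $1/3$ if $J\ge2^{12}$ and $n+1\le\gamma\log J/8$. To make fewer than $m$ mistakes, a procedure must be correct on at least $m$ of the $2m-1$ blocks. By Markov's inequality, this has probability less than $2/3$. Hence $n_m^*(d)+1>\gamma\log J/8$, which is the claim.

\subsection{Upper bound of Theorem 2}

Apply Lemma~\ref{l1}(b) with $m=1$ and $s=\lceil16D^5\rceil$. By (\ref{free}), $s^{2\nu}\le C$, so Proposition~\ref{p1} applies with $A^2=C\Lambda a^2+6D^5\log p$. Together with (\ref{good}), it shows that the corrected filter succeeds for $n\ge C(\Lambda+D^{10})\log p$. In view of Proposition~\ref{p2}, it remains to check that
\[
\min\{D^{10},\ \kappa kL^2\}\le C\Lambda .
\]
If $\theta<1/4$, then $D\le C$ and $\Lambda\ge c$. If $\theta\ge1/4$ and $k\ge D^{20}$, then $\Lambda\ge c\sqrt k\ge cD^{10}$. If $k<D^{20}$, then $k=k^{2\nu}k^{2\theta}\le D^{40\nu}k^{2\theta}\le CM(k)^2$, by (\ref{free}) and (\ref{Mfacts}).

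\subsection{Upper bound of Theorem 3}

We have $\hat\Omega\tilde Y-\phi=(\Omega+\Delta)\varepsilon+\Delta\mu$. By (\ref{good}) and (\ref{pilot}), the first term has entries at most $(1+\eta\sqrt\kappa)\sqrt{6\log p}\le a/4$. A mistake at $i$ therefore requires $|(\Delta\mu)_i|\ge a/4$.

Suppose that this happens at $m$ units, and let $y$ be the vector of the corresponding signs, with zeros elsewhere. Since $\Delta$ is symmetric, $\|\Delta y\|_\infty\le\eta$ and $\|\Delta y\|_1\le m\eta$. Let $U$ index the $m$ largest absolute entries of $\mu$. By Lemma~\ref{l1}(b) with $s=1$,
\[
\frac{ma}4\le(\Delta y)'\mu\le\eta\|\mu_U\|_1\le\eta\sqrt{m\kappa\Gamma(U)}\le C\eta\,m\kappa La\,M(k/m).
\]
This is impossible at the stated sample size. \hfill$\blacksquare$

\section{Proof of Theorem 4}

\subsection{Advance experiments}

Form $h=\lfloor p/(k+1)\rfloor\ge p/(3k)$ blocks, each containing a tree from Lemma~\ref{l4} and one isolated vertex. Call the resulting precision matrix $\Omega$. For block $l$, let $P_l$ and $Q_l$ be the laws of all the data under the first and second pair of Lemma~\ref{l3} in that block, with no targets elsewhere. The law of the training record under $P_l$ does not depend on $l$.

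Consider an input $\psi$, whose restriction to block $l$ is $\psi_{(l)}$. The divergence of the response under $P_l$ from that under $Q_l$ is the covariance term of Lemma~\ref{l3} plus a term for the means. It is at most
\[
\frac2\gamma+\frac12(F\Sigma^{1/2}\psi)'(I-F)^{-1}(F\Sigma^{1/2}\psi)
\le\frac2\gamma+\frac{2\kappa}\gamma\|\psi_{(l)}\|_2^2 .
\]
Here we used that $F$ is supported on block $l$ and that $\|F\|^2=1/\gamma\le1/2$. The test vector contributes at most $2/\gamma$. The chain rule and the bound on the inputs now give
\[
\frac1h\sum_l\mathrm{KL}(P_l\,\|\,Q_l)\le\frac{2(n+1)}\gamma+\frac{18\kappa kL^2a^2n}{\gamma h}\le\frac{56(n+1)}\gamma .
\]
Success requires each of these divergences to be at least $1/2$. Since $\gamma\ge c\Lambda$, the claim follows.

\subsection{Follow-up experiments}

Let $H$ be the odd function that is zero on $[0,a/3]$, the identity on $[2a/3,\infty)$, and linear in between. It is $2$-Lipschitz, and we apply it entrywise. Put $x_0=Z_0=0$. For $l=0,\ldots,N$, set
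\[
x_{l+1}=H\big(x_l+\hat\Omega(\tilde Y-Z_l)\big),
\]
where, for $l\ge1$, $Z_l$ is the response to the input $x_l$. Stop if an input would exceed the allowed norm. Return the units with $|x_{N+1,i}|>a/3$.

Put $E=I-\hat\Omega\Sigma$. Condition on a training set for which (\ref{pilot}) holds. Our assumption on $n$ gives
\[
\|E\|\le\kappa\eta\le\frac1{8\sqrt\kappa}(L\sqrt k)^{-1/(N+1)} .
\]
Write $Z_l=\Sigma x_l+\varepsilon_l$, where $\varepsilon_0=0$ and $\varepsilon_1,\ldots,\varepsilon_N$ are independent $N(0,\Sigma)$ vectors. Put $\zeta_l=\Omega(\varepsilon-\varepsilon_l)$. Then
\[
x_{l+1}=H\big(\phi+E(x_l-\phi)+(I-E)\zeta_l\big).
\]

Let $P$ be the coordinate projection on $T$. Define $g_0=0$ and $g_{l+1}=EPg_l+(I-E)\zeta_l$. These vectors are centered Gaussian. Each $\zeta_l$ has covariance at most $2\Omega$, so on expanding the recursion we see that every entry of $g_l$ has standard deviation at most
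\[
\sqrt2+\sqrt{2\kappa}\Big(\|E\|+\|E\|\frac{1+\|E\|}{1-\|E\|}\Big)<2 .
\]
Hence, with high probability, $\|g_l\|_\infty\le a/3$ for all $l\le N+1$. On this event, $y_l=\phi+Pg_l$ equals $H(\phi+g_l)$. It therefore obeys the same recursion as $x_l$, started from $y_0=\phi$. Consequently,
\[
\|x_l-y_l\|_2\le(2\|E\|)^lLa\sqrt k .
\]

Since $\|y_l\|_2\le\frac43La\sqrt k$, all inputs have norm at most $3La\sqrt k$. Finally, $\|x_{N+1}-y_{N+1}\|_2\le a/4$. The vector $y_{N+1}$ vanishes off $T$, and its entries on $T$ have magnitude at least $2a/3$. The output is therefore $T$. \hfill$\blacksquare$

\end{document}
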